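# The noise from asynchrony in stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi, Chaturapruek and Ré proved that sampling noise dominates the noise from asynchrony in averaged stochastic gradient methods. We identify the dominated noise by running the asynchronous and serial methods on the same samples, with stepsizes $\alpha k^{-\beta}$. If the schedule is independent of the samples, the differences between the two runs form an almost surely convergent series. All the asynchrony in a run therefore moves the average by $O(1/n)$, as a single observation does. The tail of the series obeys a second central limit theorem with an explicit covariance. Sample-dependent computing times add an explicit drift of order $(\log n)/n$. For an adversarial scheduler with bounded delays we find the largest possible effect, including its constant. For generic losses its order changes from $(\log n)/n$ to $n^{-3\beta/2}$ as $\beta$ falls below $2/3$.

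## 1 Introduction

Consider the problem

$$\text{minimize}\quad f(x)=\mathbb E[F(x;W)],\qquad x\in\mathbb R^d, \tag{1}$$

given independent samples $W_1,W_2,\dots\sim P$. In the asynchronous method of Duchi, Chaturapruek and Ré [9], which builds on Hogwild! [17], every processor repeats three steps without locking:

1. It reads the shared vector, obtaining $x_k$, where $k$ is a shared counter.
2. It draws $W_k$ and forms $g_k=\nabla F(x_k;W_k)$.
3. It subtracts $\alpha_kg_k$ from the shared vector, one coordinate at a time.

Throughout, $\alpha_k=\alpha k^{-\beta}$ with $\alpha>0$ and $\frac12<\beta<1$, and $x_1$ is deterministic. Let the diagonal $0/1$ matrix $E^{ki}$ mark the coordinates of update $i$ that read $k$ sees. Then

$$x_k=x_1-\sum_{i<k}\alpha_iE^{ki}g_i . \tag{2}$$

The main theorem of [9] says that $\bar x_n=\frac1n\sum_{k\le n}x_k$ has the same Gaussian limit, at scale $n^{-1/2}$, as the serial average of Polyak and Juditsky [19]. That theorem shows that asynchrony adds less noise than sampling does. We ask what noise it adds.

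To isolate this noise, feed the same samples to the serial method:

$$y_1=x_1,\qquad y_{k+1}=y_k-\alpha_k\nabla F(y_k;W_k). \tag{3}$$

The entire effect of asynchrony on the estimator is then recorded by

$$S_n=\sum_{k=1}^n(x_k-y_k)=n(\bar x_n-\bar y_n).$$

*How large is $S_n$, what is its law, and which features of the schedule does it depend on?*

### 1.1 Main results and outline

The terms of $S_n$ have size $\alpha_k$, which suggests $\bar x_n-\bar y_n\approx n^{-\beta}$. The true size is smaller for every schedule with more than two delay moments. There are three regimes.

| Schedule | $\bar x_n-\bar y_n$ |
|---|---|
| independent of the samples | $(S_\infty+o(1))/n$ almost surely |
| sample-dependent, with short memory | $(-\beta H^{-1}\mu\log n+S_\infty+o(1))/n$ almost surely |
| arbitrary | $O_P\big(n^{-1}\log n+n^{-3\beta/2}\big)$, attainable with two processors |

Here $S_\infty$ is a finite random vector, $H$ is the Hessian at the optimum, and $\mu$ is the long-run mean of the gradient noise waiting to be written.

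In the first regime, the two averages agree with each other to twice as many digits as they agree with the optimum. If the first half of the run is discarded, their difference falls to order $n^{-\beta-1/2}$. It is then asymptotically normal and independent of the sampling error.

The reason is a cancellation. A late update displaces the iterate, the method partly compensates, and the displacement reverses when the update lands. To first order the two displacements sum to zero. Three effects survive: the randomness of the sample Hessians gives the Gaussian term, the decay of the stepsize gives the logarithm, and the third derivative of $f$ gives $n^{-3\beta/2}$.

Section 2 states the results, with examples and an extension to nonlinear equations. Section 3 proves them, and the appendix contains the technical lemmas.

### 1.2 Related work

The closest result is that of [9]. Its proof bounds the contribution of the missing updates to the average by a quantity of order $n^{\rho-\beta}$, where $\rho>1/(\tau-1)$ and the delays have $\tau$ moments. We keep its model and its moment condition on the delays. We need more smoothness and more moments of the loss.

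Later work obtains sharp finite-time bounds on the optimization error, in which delays enter through lower-order terms [4, 12, 15, 22]. Dahan et al. [7] extend such bounds to data-dependent delays with a momentum method. Alistarh et al. [2] treat adaptive schedulers, and Redder et al. [20] prove stability under weak moment conditions. These results compare a run with the optimum, so they cannot locate $\bar x_n-\bar y_n$ below the sampling scale $n^{-1/2}$. The papers [3, 16] describe the asynchronous dynamics through momentum and diffusion approximations. Cyclades [18] enforces exact agreement with a serial run by avoiding conflicts, and Ahn et al. [1] study reproducibility under inexact gradient oracles. We know of no earlier limit theorem for $S_n$.

Several of our tools are borrowed. The corrected sequence $\tilde x_k$ comes from [6] and is used in [9, 14]. Drawing each sample after its read follows [9, 13]. Summation by parts is the standard route to the Polyak–Juditsky theorem. Our quadratic corrector is an instance of the Poisson equation method [5], and the same Lyapunov equation governs the bias of serial stochastic gradient descent [8].

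**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm. The $j$th coordinate of $c$ is $[c]_j$, and $\circ$ is the entrywise product. The relation $a_k\lesssim b_k$ means $a_k\le Cb_k$ with $C$ independent of the time indices.

## 2 Main results

A *schedule* is the array $(E^{ki})_{i<k}$. We assume there is a filtration $(\mathcal F_k)$ such that $W_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, and $E^{ki}$ is $\mathcal F_{k-1}$-measurable. The schedule may thus depend on every sample drawn so far. Put $Q^{ki}=I-E^{ki}$, and define the delay $M_i=\sup\{k-i:Q^{ki}\ne0\}$, with $\sup\emptyset=0$.

**Assumption A.** For some $\tau>2$, $\sup_i\mathbb E[M_i^\tau]<\infty$.

**Assumption B.** The function $f$ is convex and is $C^4$ near a minimizer $x^\star$, with $H=\nabla^2f(x^\star)\succ0$. Each $F(\cdot;\omega)$ is $C^2$. There is a function $L\ge1$, with all moments of $L(W)$ finite, such that for all $x$ and $\omega$,

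$$\|\nabla F(x^\star;\omega)\|\le L(\omega),\quad \|\nabla^2F(x;\omega)\|\le L(\omega),\quad \|\nabla^2F(x;\omega)-\nabla^2F(x^\star;\omega)\|\le L(\omega)\|x-x^\star\|.$$

Write $\xi_k=\nabla F(x^\star;W_k)$, $A_k=\nabla^2F(x^\star;W_k)$ and $\Sigma=\mathbb E[\xi_1\xi_1^\top]$. The schedule enters our formulas through the *pending noise*

$$u_k=\sum_{i<k}Q^{ki}\xi_i . \tag{4}$$

We keep transposes on $H$ and $A_k$ so that the formulas also apply in Section 2.4.

### 2.1 Schedules with short memory

Our first theorem concerns schedules whose pending noise averages out at the usual rate.

**Assumption C.** There are $\mu\in\mathbb R^d$ and $C<\infty$ such that, for all $a\ge0$ and $l\ge1$,
$$\mathbb E\Big\|\sum_{k=a+1}^{a+l}(u_k-\mu)\Big\|^2\le Cl.$$

Define a deterministic centering sequence, which vanishes if $\mu=0$, by

$$\Delta_1=0,\qquad \Delta_{k+1}=(I-\alpha_kH)\Delta_k+(\alpha_{k+1}-\alpha_k)\mu. \tag{5}$$

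**Theorem 1.** *Let Assumptions A, B and C hold.*

*(a) The sequence $S_n+\beta H^{-1}\mu\log n$ converges almost surely to a finite limit $S_\infty$.*

*(b) The series $T_n=\sum_{k>n}(x_k-y_k-\Delta_k)$ converges almost surely, and*

$$T_n=-H^{-1}\sum_{k>n}\alpha_k(A_k-H)(u_k-\mu)+o_P(n^{1/2-\beta}). \tag{6}$$

*(c) If also $\frac1n\sum_{k\le n}(u_k-\mu)(u_k-\mu)^\top$ converges in probability to a constant matrix $\Lambda$, then*

$$n^{\beta-1/2}\,T_n\xrightarrow{d}\mathsf N(0,V),\qquad V=\frac{\alpha^2}{2\beta-1}\,H^{-1}\,\mathbb E\big[(A_1-H)\Lambda(A_1-H)^\top\big]H^{-\top}. \tag{7}$$

For schedules that ignore the data, Assumption C is automatic. Let $\bar x_{n:2n}=\frac1n\sum_{k=n+1}^{2n}x_k$, and define $\bar y_{n:2n}$ likewise.

**Corollary 1.** *Let Assumptions A and B hold, and let the schedule be independent of the samples. Then Assumption C holds with $\mu=0$, so $\sum_k(x_k-y_k)$ converges almost surely.*

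*Suppose also that $\frac1n\sum_{i<k\le n}Q^{ki}_{jj}Q^{ki}_{ll}$ converges in probability to a constant $\Gamma_{jl}$ for all $j,l$. Then (7) holds with $\Lambda=\Gamma\circ\Sigma$, and*

$$\Big(\sqrt n\,(\bar y_{n:2n}-x^\star),\ n^{\beta+1/2}(\bar x_{n:2n}-\bar y_{n:2n})\Big)\xrightarrow{d}\mathsf N(0,H^{-1}\Sigma H^{-\top})\otimes\mathsf N\big(0,(1-2^{1-2\beta})V\big).$$

Suppose, for instance, that $m$ processors write whole vectors and read again immediately after writing. Every read with $k\ge m$ then misses exactly $m-1$ updates, so $\Lambda=(m-1)\Sigma$. The limit law depends on the number of processors, but not on their speeds or on the order in which they finish.

The exponent in Assumption A cannot be lowered below $2$. For every $\tau<2$, Appendix A.5 gives a value of $\beta$ and a sample-independent schedule for which the series diverges.

### 2.2 Arbitrary schedules

We now drop Assumption C. Fix a direction $v\in\mathbb R^d$ and let $w=H^{-\top}v$. Let $B$ be the Hessian of $x\mapsto\langle w,\nabla f(x)\rangle$ at $x^\star$, and let the symmetric matrix $U$ solve $H^\top U+UH=B$. Define

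$$c_k=\frac\beta k\,w+\alpha_k\,UH(y_k-x^\star).$$

These vectors depend only on the serial run.

**Theorem 2.** *Under Assumptions A and B,*

$$\langle v,S_n\rangle=-\sum_{k=1}^n\langle c_k,u_k\rangle+O_P(1). \tag{8}$$

*In particular $S_n=O_P(\log n+n^{1-3\beta/2})$. If $\nabla^3f(x^\star)=0$, then $S_n=O_P(\log n)$.*

Thus $\bar x_n-\bar y_n=o_P(n^{-3/4})$ in all cases, with no relation required between $\beta$ and $\tau$.

The sum in (8) is linear in the schedule, so we can maximize it. Let $\nu(c)=\sum_j|[c]_j|\,\mathbb E|[\xi_1]_j|$, and let $Z\sim\mathsf N(0,\Sigma_0)$, where $H\Sigma_0+\Sigma_0H^\top=\Sigma$. Set

$$\kappa_n=\begin{cases}\beta\,\nu(w)\log n&\text{if }\beta>2/3\text{ or }U=0,\\[2pt] \mathbb E\big[\nu(\beta w+\alpha^{3/2}UHZ)\big]\log n&\text{if }\beta=2/3\text{ and }U\ne0,\\[2pt] \dfrac{\alpha^{3/2}\,\mathbb E[\nu(UHZ)]}{1-3\beta/2}\;n^{1-3\beta/2}&\text{if }\beta<2/3\text{ and }U\ne0.\end{cases}$$

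**Corollary 2.** *Let Assumption B hold with $\Sigma\succ0$. Let $v\ne0$, and let $D\ge1$ be an integer. Every schedule with $M_i\le D$ for all $i$ satisfies*

$$\langle v,S_n\rangle\le\big(D/2+o_P(1)\big)\kappa_n,$$

*and one such schedule attains equality. The same holds among schedules that write whole vectors, meaning $E^{ki}\in\{0,I\}$, with $\nu(c)=\mathbb E|\langle c,\xi_1\rangle|$.*

Both versions of $\nu$ are norms, so the coefficient in $\kappa_n$ is positive. The extremal whole-vector schedule needs only $D+1$ processors. It hides update $i$ from the next $D$ reads if $\langle c_i,\xi_i\rangle<0$, and otherwise writes it at once.

### 2.3 Examples

**Linear regression.** Let $F(x;(a,b))=\frac12(\langle a,x\rangle-b)^2$. Assumption B holds if the data have all moments and $\mathbb E[aa^\top]\succ0$. The third derivative vanishes, so no schedule satisfying Assumption A moves the average by more than $O_P(n^{-1}\log n)$.

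Take the synthetic design of [9]. The vector $a$ has independent standard normal entries on a uniformly random set of $s$ coordinates and zeros elsewhere. The response has independent Gaussian noise of variance $\sigma^2$. Then $H=\frac sdI$, $\Sigma=\sigma^2H$ and $\mathbb E[A_1^2]=\frac sd(s+2)I$. With $\Lambda=(m-1)\Sigma$,

$$V=\frac{\alpha^2}{2\beta-1}\,(m-1)\,\frac sd\Big(s+2-\frac sd\Big)\,H^{-1}\Sigma H^{-1}.$$

The ratio of the two covariances has order $(m-1)s^2/d$. This is the expected number of coordinate collisions between a sample and the pending ones. Sparsity plays no role in the first-order theory of [9], but it sets the size of the noise from asynchrony.

**Logistic regression.** Let $F(x;(a,b))=\ell(b\langle a,x\rangle)$ with $\ell(t)=\log(1+e^{-t})$ and $b=\pm1$. Assumption B holds if $a$ has all moments, $\mathbb E[aa^\top]\succ0$ and a minimizer exists. Since $t^3\ell'''(t)<0$ for $t\ne0$, we have $\nabla^3f(x^\star)[x^\star,x^\star,x^\star]<0$ whenever $x^\star\ne0$. Hence $U\ne0$ for $v=Hx^\star$. With $\beta=0.55$, the value used in the experiments of [9], two adversarially scheduled processors move the average by order $n^{-0.825}$.

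**Sample-dependent computing times.** Suppose $m$ processors write whole vectors and read again immediately. Processing a sample $\omega$ takes an exponential time with mean $t(\omega)\in[t_-,t_+]\subset(0,\infty)$. Let $P_t$ be the size-biased law $dP_t=t\,dP/\mathbb E[t(W)]$. Appendix A.5 verifies the conditions of Theorem 1 on the schedule, with

$$\mu=(m-1)\,\mathbb E_{P_t}[\nabla F(x^\star;W)],\qquad \Lambda=(m-1)\operatorname{Cov}_{P_t}(\nabla F(x^\star;W)).$$

For $m\ge2$, the logarithmic drift is therefore present exactly when computing time is correlated with the gradient at the optimum.

### 2.4 Extension to nonlinear problems

Replace $\nabla F$ by a vector field $G(x;\omega)$, and $\nabla f$ by $R(x)=\mathbb E[G(x;W)]$. Suppose that $R(x^\star)=0$, and put $H=\nabla R(x^\star)$.

**Assumption B′.** Each $G(\cdot;\omega)$ is $C^1$ and satisfies the three bounds of Assumption B in place of $\nabla F$. The map $R$ is $C^3$ near $x^\star$, and $H+H^\top\succ0$. There are $C<\infty$ and a continuous $h\ge0$, vanishing only at $x^\star$, such that

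$$\langle R(x),x'-x^\star\rangle\ge h(x')-C\|x-x'\|^2\quad\text{for all }x,x'. \tag{9}$$

**Theorem 3.** *Theorems 1 and 2 and their corollaries hold with Assumption B′ in place of Assumption B.*

Assumption B implies B′ with $h=f-f(x^\star)$. Indeed, smoothness gives $f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+C\|x-x'\|^2$, and convexity gives $f(x^\star)\ge f(x)+\langle\nabla f(x),x^\star-x\rangle$. Subtracting gives (9). By Young's inequality, (9) also holds for Lipschitz, strongly monotone $R$.

## 3 Proofs

We work under Assumptions A and B′, which proves Theorem 3 as well. Translate so that $x^\star=0$, write $L_k=L(W_k)$, and fix $p\in(2,\tau)$. Since $\|G(x;W_k)\|\le L_k(1+\|x\|)$, each individual iterate has all moments.

**Outline of proof.** We first confine both runs to a neighborhood of the solution and show that they differ by $O(\alpha_k)$. We then write $H(x_k-y_k)$ as a discrete derivative, a martingale difference and a quadratic term. Summation by parts removes the derivative. A second summation by parts, applied to a product, removes the quadratic term under Assumption C and evaluates it in general.

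### 3.1 Preliminaries

Let $\theta_{ki}=1\{Q^{ki}\ne0\}$. Markov's inequality gives, for $q\ge1$,

$$\|\theta_{ki}\|_q\lesssim(k-i)^{-\tau/q}. \tag{10}$$

By Hölder's inequality, $\|\theta_{ki}L_i\|_p\lesssim(k-i)^{-s}$ for some $s>1$. Put $\eta_k=\sum_{i<k}\theta_{ki}\alpha_iL_i$. Splitting this sum at $i=k/2$, we obtain

$$\|\eta_k\|_p\lesssim\alpha_k+k^{1-\beta-s}\lesssim\alpha_k,\qquad\text{and likewise}\qquad\sup_k\|u_k\|_p<\infty. \tag{11}$$

Let $\tilde x_k=x_1-\sum_{i<k}\alpha_ig_i$, and define

$$e_k=x_k-\tilde x_k=\sum_{i<k}\alpha_iQ^{ki}g_i,\qquad z_k=\tilde x_k-y_k,\qquad\delta_k=x_k-y_k=z_k+e_k.$$

All of these are $\mathcal F_{k-1}$-measurable. For any sequence write $\partial\psi_k=(\psi_k-\psi_{k+1})/\alpha_k$. Then

$$\partial y_k=R(y_k)+\varepsilon_k,\qquad\partial z_k=H\delta_k+\rho_k+\zeta_k, \tag{12}$$

where

$$\varepsilon_k=G(y_k;W_k)-R(y_k),\qquad\zeta_k=G(x_k;W_k)-R(x_k)-\varepsilon_k,\qquad\rho_k=R(x_k)-R(y_k)-H\delta_k.$$

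The sequences $\varepsilon_k$ and $\zeta_k$ are martingale differences, with $\|\varepsilon_k\|\lesssim L_k(1+\|y_k\|)$ and $\|\zeta_k\|\lesssim L_k\|\delta_k\|$.

We use two identities. The first is summation by parts:

$$\sum_{k=a}^n\partial\psi_k=\frac{\psi_a}{\alpha_a}-\frac{\psi_{n+1}}{\alpha_{n+1}}+\sum_{k=a+1}^{n+1}\Big(1-\frac{\alpha_k}{\alpha_{k-1}}\Big)\frac{\psi_k}{\alpha_k},\qquad 1-\frac{\alpha_k}{\alpha_{k-1}}=\frac\beta k+O(k^{-2}). \tag{13}$$

The second is a product rule. If $\psi_k=\mathcal M[X_k,X_k']$ with $\mathcal M$ bilinear, then

$$\partial\psi_k=\mathcal M[\partial X_k,X'_k]+\mathcal M[X_k,\partial X'_k]-\alpha_k\mathcal M[\partial X_k,\partial X'_k]. \tag{14}$$

**Lemma 1.** *Almost surely, $x_k\to0$ and $y_k\to0$.*

Choose $\lambda>0$ such that $\|I-\alpha_kH\|\le e^{-\lambda\alpha_k}$ for all large $k$. Choose $r_0\le1$ so that $R$ is $C^3$ and $\|\nabla R-H\|\le\lambda/2$ on the closed ball of radius $r_0$. For large $K$ and $k\ge K$, let $\chi_k$ be the indicator of the event

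$$\big\{\text{for every }l\in[K,k]:\ \|x_l\|\le r_0,\ \|y_l\|\le r_0,\ \text{and }Q^{li}=0\text{ for all }i\le l/2\big\}.$$

The variable $\chi_k$ is $\mathcal F_{k-1}$-measurable and nonincreasing in $k$. Let $\Omega_K=\{\chi_k=1\text{ for all }k\ge K\}$.

Almost surely all delays are finite and, by Borel–Cantelli, $M_i<i$ for all large $i$. Together with Lemma 1, this gives $\mathbb P(\Omega_K)\to1$. It therefore suffices to prove each almost sure, $O_P$ or $o_P$ assertion on $\Omega_K$. From now on we fix $K$, let constants depend on it, and write

$$|X_k|_q=\|\chi_kX_k\|_q.$$

Put $\Phi_{kn}=\prod_{k<l<n}(I-\alpha_lH)$ and $\phi_{kn}=\exp(-\lambda\sum_{k<l<n}\alpha_l)$, so that $\|\Phi_{kn}\|\le\phi_{kn}$ for $k\ge K-1$. Since $1/k=o(\alpha_k)$, the Stolz–Cesàro theorem gives, for $c>0$ and real $s$,

$$\sum_{k=K}^{n-1}\alpha_k^{1+s}\phi_{kn}^{\,c}=(1+o(1))\frac{\alpha_n^s}{c\lambda}. \tag{15}$$

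**Lemma 2.** *Let $q\ge2$. Let $X_k\in L^q$ satisfy $X_{k+1}=(I-\alpha_kH)X_k-\alpha_k(N_k+r_k)$ for $k\ge K$, where the $N_k$ are martingale differences. If*
$$|N_k|_q\lesssim\alpha_k^{s-1/2}+|X_k|_q\qquad\text{and}\qquad|r_k|_q\le C\alpha_k^s+\tfrac\lambda2|X_k|_q,$$
*then $|X_k|_q\lesssim\alpha_k^s$.*

Call a sequence $X_k$ *small* if $\chi_k\|X_k\|\le X_k'+X_k''$ for nonnegative variables with $\|X'_k\|_2\lesssim\alpha_k^{3/2}$ and $\|X_k''\|_1\lesssim\alpha_k^2$. Let $\mathcal B=\nabla^2R(0)$, a symmetric bilinear map into $\mathbb R^d$.

**Lemma 3.** *For every finite $q$, $|y_k|_q\lesssim\alpha_k^{1/2}$. Moreover,*

$$|e_k|_p+|z_k|_p+|\delta_k|_p+|\rho_k|_p+|\zeta_k|_p\lesssim\alpha_k,\qquad|\rho_k-\mathcal B[y_k,\delta_k]|_1\lesssim\alpha_k^2.$$

*The sequences $\rho_k$ and $e_k-\alpha_ku_k$ are small.*

Since $\chi_k\|y_k\|\le1$, the lemma and Cauchy–Schwarz show that every small sequence satisfies

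$$|X_k|_1\lesssim\alpha_k^{3/2},\qquad\big|\,\|y_k\|\,\|X_k\|\,\big|_1\lesssim\alpha_k^2. \tag{16}$$

### 3.2 Proof of Theorem 1

By (5), the sequence $\Delta_k'=\Delta_k+\beta H^{-1}\mu/k$ satisfies $\Delta'_{k+1}=(I-\alpha_kH)\Delta'_k+O(k^{-2})$. So (15) gives

$$\Delta_k=-\beta H^{-1}\mu/k+O(k^{\beta-2}).$$

The error is summable, so part (a) follows from part (b).

Define $\hat u_k=u_k-\mu$, $\hat\delta_k=\delta_k-\Delta_k$ and $\hat z_k=z_k+\alpha_k\mu-\Delta_k$. By (5) and (12),

$$\partial\hat z_k=H\hat\delta_k+\rho_k+\zeta_k,\qquad\hat\delta_k=\hat z_k+\alpha_k\hat u_k+(e_k-\alpha_ku_k). \tag{17}$$

Assumption C enters through the next lemma.

**Lemma 4.** *Under Assumption C, the sequence $\hat z_k$ is small, $|\hat z_k|_2=o(\alpha_k)$, and $\hat z_k/\alpha_k\to0$ almost surely on $\Omega_K$.*

Call $X_k$ *negligible* if, on $\Omega_K$, the series $\sum_kX_k$ converges almost surely and $\sum_{k>n}X_k=o_P(n^{1/2-\beta})$. Each of the following conditions is sufficient.

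- **(N1)** $|X_k|_1\lesssim\alpha_k^2+\alpha_k^{1/2}/k$.
- **(N2)** $X_k$ is a martingale difference with $|X_k|_2=o(\alpha_k)$.
- **(N3)** $X_k=\partial\psi_k$, where $|\psi_k|_1\lesssim\alpha_k^{3/2}$ and $\psi_k/\alpha_k\to0$ almost surely on $\Omega_K$.

For (N1), the tail has $L^1$ norm $O(n^{1-2\beta}+n^{-\beta/2})$, which is $o(n^{1/2-\beta})$ because $\frac12<\beta<1$. For (N2), use the $L^2$ martingale $\sum\chi_kX_k$. For (N3), identity (13) gives convergence and a tail of $L^1$ norm $O(n^{-\beta/2})$.

We treat the three terms of $H\hat\delta_k=\partial\hat z_k-\rho_k-\zeta_k$ in turn.

*The derivative.* By Lemma 4, $\partial\hat z_k$ satisfies (N3).

*The quadratic term.* By Lemma 3 and $\Delta_k=O(1/k)$, the sequence $\rho_k-\mathcal B[y_k,\hat\delta_k]$ satisfies (N1). Apply (14) to $\psi_k=\mathcal B[y_k,H^{-1}\hat z_k]$, and use (12) and (17):

$$\begin{aligned}\mathcal B[y_k,\hat\delta_k]={}&\partial\psi_k\\&-\mathcal B[R(y_k),H^{-1}\hat z_k]-\mathcal B[y_k,H^{-1}\rho_k]+\alpha_k\mathcal B[\partial y_k,H^{-1}\partial\hat z_k]\\&-\mathcal B[\varepsilon_k,H^{-1}\hat z_k]-\mathcal B[y_k,H^{-1}\zeta_k].\end{aligned}$$

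The first line satisfies (N3). The second satisfies (N1), by (16) and the bounds $|\partial y_k|_2\lesssim1$ and $|\partial\hat z_k|_2\lesssim\alpha_k$. The two terms of the third line are martingale differences, with $|\cdot|_2$ norms $O(|\hat z_k|_2)$ and $O(\alpha_k^{3/2})$. They satisfy (N2). Hence $\rho_k$ is negligible.

*The martingale term.* The sequence $X_k=\zeta_k-\alpha_k(A_k-H)\hat u_k$ is a martingale difference, and

$$\|X_k\|\lesssim L_k\big[(\|y_k\|+\|\delta_k\|)\|\delta_k\|+\|\delta_k-\alpha_k\hat u_k\|\big].$$

By (17), $\delta_k-\alpha_k\hat u_k$ equals $\Delta_k$ plus a small sequence. Thus $|X_k|_1\lesssim\alpha_k^{3/2}+1/k=o(\alpha_k)$. Also $|X_k|_p\lesssim\alpha_k$, by Lemma 3 and (11). Interpolating between $L^1$ and $L^p$ gives (N2).

We conclude that $H\hat\delta_k+\alpha_k(A_k-H)\hat u_k$ is negligible. The martingale $\sum_k\alpha_k(A_k-H)\hat u_k$ is bounded in $L^2$, so it converges almost surely. This proves (b).

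For (c), the bound (11) gives uniform integrability, so $\mathbb E\|\sum_{k\le n}(\hat u_k\hat u_k^\top-\Lambda)\|=o(n)$. Summation by parts then yields

$$n^{2\beta-1}\sum_{k>n}\alpha_k^2\hat u_k\hat u_k^\top\to\frac{\alpha^2}{2\beta-1}\Lambda\quad\text{in }L^1. \tag{18}$$

Consider the array $-n^{\beta-1/2}\alpha_kH^{-1}(A_k-H)\hat u_k$, $k>n$. The sum over $k>n^2$ tends to zero in $L^2$. Since $A_k$ is independent of $\mathcal F_{k-1}$, (18) shows that the conditional covariances sum to $V+o_P(1)$. The $p$th moments sum to $O(n^{1-p/2})=o(1)$. These are the variance and Lyapunov conditions of the martingale central limit theorem [10, Corollary 3.1], and (7) follows. ∎

**Proof of Corollary 1.** Let $n_i$ be the number of $k\in(a,a+l]$ with $k>i$ and $Q^{ki}\ne0$. Conditioning on the schedule gives

$$\mathbb E\Big\|\sum_{k=a+1}^{a+l}u_k\Big\|^2\le\operatorname{tr}(\Sigma)\sum_{i<a+l}\mathbb E[n_i^2].$$

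The indices $i>a$ contribute $O(l)$, because $n_i\le M_i$. For $i=a-j$ with $j\ge0$, we have $n_i^2\le l\,(M_i-j)_+$ and $\mathbb E(M_i-j)_+\lesssim(1+j)^{1-\tau}$. This is summable in $j$, so Assumption C holds with $\mu=0$.

The $(j,l)$ entry of $\sum_{k\le n}u_ku_k^\top$ is $\sum_{i,i'}q_{ii'}[\xi_i]_j[\xi_{i'}]_l$, where $q_{ii'}=\sum_{\max(i,i')<k\le n}Q^{ki}_{jj}Q^{ki'}_{ll}\le M_i$. Given the schedule, its mean is $\Sigma_{jl}\sum_iq_{ii}$. Its conditional variance is at most a constant times

$$\sum_{i,i'}q_{ii'}^2\le\max_{i\le n}M_i\cdot\sum_{k\le n}\Big(\sum_{i<k}\theta_{ki}\Big)^2=O_P(n^{1+1/\tau})=o_P(n^2),$$

where we used (10). Hence $\Lambda=\Gamma\circ\Sigma$.

Finally, write $Hy_k+\xi_k=\partial y_k-(\varepsilon_k-\xi_k)-(R(y_k)-Hy_k)$. By (13) and Lemma 3, the sums of the three terms on the right over $n<k\le2n$ are $O_P(n^{\beta/2})$, $O_P(n^{(1-\beta)/2})$ and $O_P(n^{1-\beta})$. All are $o_P(\sqrt n)$. Applying (6) to $T_n-T_{2n}$, we see that the pair in the corollary equals

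$$-\sum_{k=n+1}^{2n}\Big(n^{-1/2}H^{-1}\xi_k,\ n^{\beta-1/2}\alpha_kH^{-1}(A_k-H)u_k\Big)+o_P(1).$$

The summed conditional cross-covariance is a fixed linear function of $n^{\beta-1}\sum_{n<k\le2n}\alpha_ku_k$. This is $O_P(n^{-1/2})$ by Assumption C and summation by parts. The diagonal blocks have the stated limits by (18), and the martingale central limit theorem applies as before. ∎

### 3.3 Proof of Theorem 2

Write $X_k\equiv X_k'$ if the partial sums of $X_k-X'_k$ are $O_P(1)$ on $\Omega_K$. We have $X_k\equiv0$ in each of the following cases:

- $\sum_k|X_k|_1<\infty$;
- $X_k$ is a martingale difference with $|X_k|_2\lesssim\alpha_k$;
- $X_k=\partial\psi_k$ with $|\psi_k|_1\lesssim\alpha_k^{3/2}$, by (13).

Since $\langle w,\mathcal B[y,\delta]\rangle=y^\top B\delta$, equation (12) and Lemma 3 give

$$\langle v,\delta_k\rangle=\langle w,H\delta_k\rangle\equiv\langle w,\partial z_k\rangle-y_k^\top B\delta_k. \tag{19}$$

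*The first term.* By (12) and Lemma 3,

$$\frac{H\delta_k}{k\alpha_k}\equiv\frac{z_k-z_{k+1}}{k\alpha_k^2}\equiv0.$$

For the last step, sum by parts. The upper boundary term has $L^1$ norm $O(n^{\beta-1})$, and the $k$th summand has $L^1$ norm $O(k^{2\beta-2}\alpha_k)=O(k^{\beta-2})$. Now use (13), the bound $|z_k|_1\lesssim\alpha_k$, and the smallness of $e_k-\alpha_ku_k$:

$$\partial z_k\equiv\frac{\beta z_k}{k\alpha_k}=\frac{\beta(\delta_k-e_k)}{k\alpha_k}\equiv-\frac\beta k\,u_k. \tag{20}$$

*The second term.* Let $\psi_k=y_k^\top Uz_k$. Then $|\psi_k|_1\lesssim\alpha_k^{3/2}$, so $\partial\psi_k\equiv0$. Expand $\partial\psi_k$ using (14) and (12). The terms

$$(R(y_k)-Hy_k)^\top Uz_k,\qquad y_k^\top U\rho_k,\qquad\alpha_k(\partial y_k)^\top U\partial z_k$$

have $|\cdot|_1$ norm $O(\alpha_k^2)$. The terms $\varepsilon_k^\top Uz_k$ and $y_k^\top U\zeta_k$ are martingale differences with $|\cdot|_2$ norm $O(\alpha_k)$. What remains is

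$$0\equiv y_k^\top H^\top Uz_k+y_k^\top UH\delta_k=y_k^\top B\delta_k-\langle UHy_k,e_k\rangle,$$

where we used $z_k=\delta_k-e_k$ and $H^\top U+UH=B$. By (16) we may replace $e_k$ with $\alpha_ku_k$, so

$$y_k^\top B\delta_k\equiv\alpha_k\langle UHy_k,u_k\rangle.$$

Substituting this and (20) into (19) gives (8). The order bounds follow from $|\langle c_k,u_k\rangle|_1\lesssim1/k+\|U\|\alpha_k^{3/2}$. ∎

**Proof of Corollary 2.** For $0<k-i\le D$ and $i\ge K$ we have $\|\chi_k(c_k-c_i)\|_2\lesssim\alpha_i^2$. Substitute (4) into (8), exchange the sums and replace $c_k$ by $c_i$. The at most $D^2$ boundary terms are $O_P(1)$, so

$$\langle v,S_n\rangle=-\sum_{i\le n}\sum_{k=i+1}^{i+D}\langle c_i,Q^{ki}\xi_i\rangle+O_P(1).$$

The contribution of index $i$ is at most $D\sum_j(-[c_i]_j[\xi_i]_j)_+$. Equality holds if coordinate $j$ of update $i$ is hidden from the next $D$ reads when $[c_i]_j[\xi_i]_j<0$, and is written at once otherwise. This rule is $\mathcal F_i$-measurable, so it is a schedule. For whole-vector writes the bound is $D(-\langle c_i,\xi_i\rangle)_+$, attained in the same way.

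Since $\mathbb E[\xi_i]=0$, in both cases the bound has conditional mean $\frac D2\nu(c_i)$ given $\mathcal F_{i-1}$. The centered bound is a martingale difference with $|\cdot|_2$ norm $O(\alpha_i)$, hence $\equiv0$. It remains to show that $\sum_{k\le n}\nu(c_k)=(1+o_P(1))\kappa_n$.

Let $y'_K=0$ and $y'_{k+1}=(I-\alpha_kH)y'_k-\alpha_k\xi_k$. Define $c_k'$ like $c_k$, with $y_k'$ in place of $y_k$. Lemma 2 with $s=1$, $N_k=\varepsilon_k-\xi_k$ and $r_k=R(y_k)-Hy_k$ gives $|y_k-y_k'|_2\lesssim\alpha_k$. Hence $\nu(c_k)\equiv\nu(c'_k)$.

Replacing $\xi_i$ by an independent copy $\xi_i'$ changes $\sum_{k\le n}\nu(c_k')$ by at most

$$C\alpha_i\|\xi_i-\xi'_i\|\sum_{k>i}\alpha_k\phi_{ik}\lesssim\alpha_i\|\xi_i-\xi_i'\|.$$

By the Efron–Stein inequality, the variance of this sum is $O(\sum_i\alpha_i^2)=O(1)$. So only its mean matters.

The matrices $C_k=\operatorname{Cov}(y_k')-\alpha_k\Sigma_0$ satisfy $C_{k+1}=(I-\alpha_kH)C_k(I-\alpha_kH)^\top+o(\alpha_k^2)$, so $C_k=o(\alpha_k)$ by (15). The vector $y'_k/\sqrt{\alpha_k}$ is a sum of independent centered terms whose fourth moments total $O(\alpha_k)$. It therefore converges in law to $Z$. Its second moments are bounded, so expectations of Lipschitz functions converge too. Since

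$$c_k'=\frac\beta k\,w+\alpha_k^{3/2}\,UH\frac{y_k'}{\sqrt{\alpha_k}},$$

comparing $1/k$ with $\alpha_k^{3/2}$ gives $\sum_{k\le n}\mathbb E[\nu(c_k')]=(1+o(1))\kappa_n$ in each of the three cases. ∎

## 4 Discussion and conclusions

An asynchronous run tracks the serial run on the same data far more closely than either tracks the optimum. When timing is independent of the data, the discrepancies after time $n$ together affect the average less, for large $n$, than one observation does. Timing that depends on the data has a larger effect, and a stepsize exponent $\beta\ge2/3$ limits the increase to a logarithmic factor.

The results are asymptotic, with the delay bounds held fixed. Like those of [9], they assume that no write is lost and that samples are independent. The leading variance is linear in $m-1$ and the worst-case drift is linear in $D$, but we have not determined how fast these may grow with $n$ before the expansions fail.

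## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

It suffices to treat $x_k$, since $y_k$ is the case $Q^{ki}=0$. As in [20], we work with running maxima. Let $Y_k=1+\max_{i\le k}\|x_i\|$ and $\tilde Y_k=1+\max_{i\le k}\|\tilde x_i\|$. Then $\|e_k\|\le\eta_kY_k$.

By (11), $\sum_k\eta_k^2<\infty$ almost surely, so $\eta_l\le\frac12$ for all $l$ beyond a random $l_0$. For $l_0<l\le k$ we get $1+\|x_l\|\le\tilde Y_k+Y_k/2$. Therefore $Y_k\le\max\{Y_{l_0},2\tilde Y_k\}$, and $\sup_kY_k/\tilde Y_k<\infty$.

Applying (9) with $x=x_k$ and $x'=\tilde x_k$ gives

$$\mathbb E\big[\|\tilde x_{k+1}\|^2\mid\mathcal F_{k-1}\big]\le\|\tilde x_k\|^2-2\alpha_kh(\tilde x_k)+\gamma_k\tilde Y_k^2, \tag{21}$$

where $\gamma_k=C(\alpha_k\eta_k^2+\alpha_k^2)Y_k^2/\tilde Y_k^2$ is $\mathcal F_{k-1}$-measurable and almost surely summable.

Fix an integer $a$ and $r,\epsilon>0$. Let $N$ be the first $k\ge a$ at which $\tilde Y_k>1+r$ or $\sum_{l=a}^k\gamma_l>\epsilon$. Since $\{N>k\}\in\mathcal F_{k-1}$, inequality (21) gives $\mathbb E\|\tilde x_{n\wedge N}\|^2\le\mathbb E\|\tilde x_a\|^2+\epsilon(1+r)^2$ for $n\ge a$.

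If $\tilde Y_a\le1+r$, $\sum_{l\ge a}\gamma_l\le\epsilon$ and $\tilde Y_k\to\infty$, then $N<\infty$ and $\|\tilde x_N\|>r$. By Fatou's lemma and Markov's inequality,

$$\mathbb P(\tilde Y_k\to\infty)\le\mathbb P(\tilde Y_a>1+r)+\mathbb P\Big(\sum_{l\ge a}\gamma_l>\epsilon\Big)+\frac{\mathbb E\|\tilde x_a\|^2+\epsilon(1+r)^2}{r^2}.$$

Let $r\to\infty$, then $a\to\infty$, then $\epsilon\to0$. This shows that $\tilde Y_k$, and hence $Y_k$, is almost surely bounded.

The last term of (21) is now almost surely summable. For such an inequality, the Robbins–Siegmund theorem [21] gives that $\|\tilde x_k\|^2$ converges and $\sum_k\alpha_kh(\tilde x_k)<\infty$. A positive limit would eventually keep $h(\tilde x_k)$ bounded away from zero, contradicting $\sum_k\alpha_k=\infty$. So $\tilde x_k\to0$, and $\|e_k\|\le\eta_kY_k\to0$. ∎

### A.2 Proof of Lemma 2

On $\{\chi_n=1\}$ all earlier $\chi_k$ equal one, so

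$$X_n=\Phi_{K-1,n}X_K-\sum_{k=K}^{n-1}\alpha_k\Phi_{kn}\chi_k(N_k+r_k). \tag{22}$$

The Burkholder and Minkowski inequalities give

$$|X_n|_q\le\phi_{K-1,n}\|X_K\|_q+C_q\Big(\sum_k\alpha_k^2\phi_{kn}^2|N_k|_q^2\Big)^{1/2}+\sum_k\alpha_k\phi_{kn}|r_k|_q.$$

The first term decays faster than any power of $n$. Let $b_n=\max_{K\le k\le n}\alpha_k^{-s}|X_k|_q$, which is finite. By (15),

$$\alpha_n^{-s}|X_n|_q\le C+\big(\tfrac12+o(1)\big)b_{n-1}.$$

Hence $b_n$ is bounded. ∎

### A.3 Proof of Lemma 3

Lemma 2 with $s=\frac12$, $N_k=\varepsilon_k$ and $r_k=R(y_k)-Hy_k$ gives the bound on $y_k$.

For the other claims it suffices to consider $k\ge2K$. On $\{\chi_k=1\}$, every $i$ with $Q^{ki}\ne0$ exceeds $k/2$. For such $i$ we have $\alpha_i\lesssim\alpha_k$, $\chi_i=1$ and $\|g_i\|\le2L_i$. Thus $\|e_k\|\le2\eta_k$ on this event, and $|e_k|_p\lesssim\alpha_k$.

On the same event, the formula $\rho_k=\int_0^1(\nabla R(y_k+t\delta_k)-H)\delta_k\,dt$ gives $\|\rho_k\|\le\frac\lambda2\|\delta_k\|$, as well as

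$$\|\rho_k\|\lesssim\|y_k\|\|\delta_k\|+\|\delta_k\|^2,\qquad\|\rho_k-\mathcal B[y_k,\delta_k]\|\lesssim\|y_k\|^2\|\delta_k\|+\|\delta_k\|^2. \tag{23}$$

Also $|\zeta_k|_p\lesssim|\delta_k|_p$, because $L_k$ is independent of $\mathcal F_{k-1}$. Apply Lemma 2 to $z_k$ with $s=1$, $N_k=\zeta_k$ and $r_k=He_k+\rho_k$. This gives $|z_k|_p\lesssim\alpha_k$, and the other $L^p$ bounds follow. The remaining claims about $\rho_k$ follow from (23) and Hölder's inequality, since $p>2$.

Finally, $\|g_i-\xi_i\|\le L_i(\|y_i\|+\|\delta_i\|)$, so

$$\chi_k\|e_k-\alpha_ku_k\|\lesssim\alpha_k\sum_{k/2<i<k}\theta_{ki}L_i\Big(\frac{k-i}k+\chi_i\|y_i\|+\chi_i\|\delta_i\|\Big).$$

We bound the three parts using (10) and Hölder's inequality.

- The first has $L^1$ norm $\lesssim(\alpha_k/k)\sum_ll^{1-p}\lesssim\alpha_k^2$, because $\|\theta_{ki}L_i\|_1\lesssim(k-i)^{-p}$.
- The second has $L^2$ norm $\lesssim\alpha_k^{3/2}\sum_ll^{-\tau/p}\lesssim\alpha_k^{3/2}$.
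- The third has $L^1$ norm $\lesssim\alpha_k^2\sum_ll^{-\tau/2}\lesssim\alpha_k^2$.

So $e_k-\alpha_ku_k$ is small. ∎

### A.4 Proof of Lemma 4

By (17),

$$\hat z_{k+1}=(I-\alpha_kH)\hat z_k-\alpha_k\big(\alpha_kH\hat u_k+\zeta_k+s_k\big),$$

where $s_k=H(e_k-\alpha_ku_k)+\rho_k$ is small. Write $\chi_k\|s_k\|\le s'_k+s''_k$ accordingly.

*Smallness.* Solve the recursion as in (22). By (15), the terms $\zeta_k$ and $s_k'$ contribute $O(\alpha_n^{3/2})$ in $L^2$, and $s_k''$ contributes $O(\alpha_n^2)$ in $L^1$. The initial condition decays faster than any power of $n$.

The remaining contribution is $\sum_k\alpha_k^2\Phi_{kn}H\hat u_k$, which we keep without the factors $\chi_k$. Its consecutive coefficients differ by $O(\alpha_k^3\phi_{kn})$. Sum by parts against $\sum_{l=k}^{n-1}\hat u_l$ and use Assumption C. This bounds its $L^2$ norm by a constant times

$$\phi_{Kn}\sqrt n+\sum_{k=K}^{n-1}\alpha_k^3\phi_{kn}\sqrt{n-k}\lesssim\alpha_n^{3/2}.$$

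Here we used $\phi_{kn}^{1/2}\sqrt{n-k}\lesssim\alpha_n^{-1/2}$ and (15) with $c=\frac12$. Thus $\hat z_k$ is small. Interpolating between $|\hat z_k|_1\lesssim\alpha_k^{3/2}$ and $|\hat z_k|_p\lesssim\alpha_k$ gives $|\hat z_k|_2=o(\alpha_k)$.

*Almost sure convergence.* We first use the Rademacher–Menshov argument. Each partial sum $\sum_{k\le l}\hat u_k$ with $l\le2^j$ is a sum of at most one dyadic block of each length. By Assumption C, the largest block sum of any given length has second moment at most $C2^j$. So the maximal partial sum has $L^2$ norm $O((j+1)2^{j/2})$. By Borel–Cantelli, $\sum_{k\le n}\hat u_k=O(n^{1/2+\epsilon})$ almost surely for every $\epsilon>0$.

As $\beta>\frac12$, the series $\sum_k\alpha_k\hat u_k$ converges almost surely. So does the $L^2$ martingale $\sum_k\chi_k\zeta_k$. Hence, on $\Omega_K$,

$$\Theta_k=\sum_{l\ge k}(\alpha_lH\hat u_l+\zeta_l)\to0.$$

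Put $X_k=\hat z_k/\alpha_{k-1}-\Theta_k$ and $J_k=(\alpha_{k-1}/\alpha_k)(I-\alpha_kH)$. Then

$$X_{k+1}=J_kX_k-(I-J_k)\Theta_k-s_k.$$

For large $k$ we have $\|J_k\|\le1-\lambda\alpha_k/2$ and $\|I-J_k\|\lesssim\alpha_k$. For every $\epsilon>0$, on $\Omega_K$, it follows that

$$\|X_{k+1}\|\le\Big(1-\frac{\lambda\alpha_k}2\Big)\|X_k\|+(\epsilon+o(1))\alpha_k+\Big(\frac{(s_k')^2}{\epsilon\alpha_k}+s_k''\Big).$$

The last bracket has mean $O(\alpha_k^2)$, so it is almost surely summable. Therefore $\limsup_k\|X_k\|\le2\epsilon/\lambda$. Letting $\epsilon\to0$ gives $\hat z_k/\alpha_k\to0$. ∎

### A.5 Two schedules

**Divergence when $\tau<2$.** Choose $\beta\in(\frac12,1)$ with $\beta\tau\le1$. Let $\alpha=1$ and $F(x;W)=\frac12(x-W)^2$, with $W$ uniform on $\{-1,1\}$. For each $j\ge1$, choose one index $i$ uniformly from $[4^j,2\cdot4^j)$ and hide its update from the next $M=\lceil i^\beta\rceil$ reads. Delay nothing else. Then $\mathbb E[M_i^\tau]\lesssim i^{\beta\tau-1}\le1$, and the delay windows are disjoint.

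Condition on the schedule, and let $i$ be a chosen index. Here $z_{k+1}=z_k-\alpha_k\delta_k$, so

$$\delta_{i+1}=z_i-\alpha_i\delta_i+\alpha_i(x_i-W_i).$$

Given the past, $|\delta_{i+1}|\ge\alpha_i$ with probability at least $\frac12$. Within the window $e_k$ is constant, so $\delta_{k+1}=(1-\alpha_k)\delta_k$. On that event,

$$|S_{i+M}-S_i|\ge\alpha_i\sum_{l=0}^{M-1}(1-\alpha_i)^l\ge1-e^{-1}.$$

By the conditional Borel–Cantelli lemma this happens infinitely often, so $S_n$ almost surely fails to converge.

**Exponential computing times.** For $k\ge m$, the $m-1$ samples pending at read $k$ form a Markov chain. A step adds a fresh sample and then removes one of the $m$ samples, with probability proportional to $1/t$. Each sample is removed with probability at least $\epsilon=t_-/(mt_+)$, so the delays have geometric tails.

The law $P_t^{\otimes(m-1)}$ is stationary. Indeed, after a fresh sample is added, the symmetrized density with respect to $P^{\otimes m}$ is proportional to $\prod_it(\omega_i)\sum_j1/t(\omega_j)$. Multiplying by the probability of removing $\omega_j$ leaves $\prod_{i\ne j}t(\omega_i)$.

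Whatever the fresh samples are, all old samples leave in $m-1$ steps with probability at least $\epsilon^{m-1}$. The chain therefore satisfies Doeblin's condition, and its stationary version is geometrically $\varphi$-mixing. Ibragimov's inequality [11] bounds the covariance of square-integrable variables $X,X'$ separated by lag $l$ by $2\varphi(l)^{1/2}\|X\|_2\|X'\|_2$. This gives Assumption C for the stationary chain, and the ergodic theorem gives the stated $\Lambda$. Both conclusions pass to the actual chain, whose initial law $P^{\otimes(m-1)}$ has bounded density with respect to the stationary law.
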